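\documentclass[journal,comsoc]{IEEEtran}

\usepackage{framed}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{{\bf Theorem}}
\newtheorem{lemma}{{\bf Lemma}}

\begin{document}

\title{Idealized Fresh-CSMA: A Counting Proof of the Factor-of-Two Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit Fresh-CSMA, the distributed protocol of Tripathi, Jones and Modiano for keeping the Age of Information (AoI) low in a single-hop network of $N$ sources. Their main theorem states that the idealized protocol is within a factor of two of the optimal weighted AoI if the weights are positive integers and the backoff parameter $\alpha$ exceeds a weight-dependent threshold, which is at least $N(N-1)$. We give a short, self-contained proof in which their comparison of Lyapunov drifts is replaced by one union bound over schedules. The proof needs only real weights of size at least one and $\alpha>N$. It bounds the age of each source separately, both almost surely and in expectation. We then add a pigeonhole observation and show that, for the same weights and the same idealized protocol, every $\alpha\geq 3^{1/3}$ suffices, whatever the size of the network.
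\end{abstract}

\section{Introduction}
\label{sec:intro}

A remote monitor is useful only if what it knows is recent. Age of Information (AoI) measures this by the time since the generation of the newest update that the monitor holds \cite{kaul}. When several sources share a wireless channel, refreshing one of them lets all the others grow older, and a scheduling policy has to balance their ages.

Centralized policies for this problem have constant-factor guarantees. In \cite{kadota}, Kadota \emph{et al.} prove a lower bound on the weighted AoI of every policy and show that a stationary randomized policy comes within a factor of two of it. Max-weight policies are analyzed by Lyapunov drift in \cite{kadota,arrivals,book}. Related square-root lower bounds and approximation algorithms appeared earlier in work on broadcast cycles and periodic maintenance \cite{ammar,barnoy}.

Distributed policies avoid the need for a central scheduler. Fixed attempt probabilities are optimized for AoI in \cite{talak}, and the backoff parameters of Carrier Sense Multiple Access (CSMA) are optimized in \cite{maatouk}. In \cite{fresh}, Tripathi, Jones and Modiano adapt the Fast-CSMA protocol of Li and Eryilmaz \cite{li} by making each backoff rate exponential in the weighted square of the current age. They call the result Fresh-CSMA. Their main guarantee \cite[Theorem~2]{fresh} is that, under idealized carrier sensing, with integer weights and a large enough base $\alpha$, Fresh-CSMA is within a factor of two of optimal.

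The only proof of this guarantee known to us is the original one. It shows that in every state the drift of Fresh-CSMA is at most that of the best stationary randomized policy. To do so, it sorts the sources, bounds the coefficients of an exponential sum against the leading one, and treats ties as a separate case. It then imports the analysis of the randomized policy from \cite{kadota}.

In this work, we prove the guarantee by counting. Over $T$ slots, a schedule whose choices fall short of the max-weight choices by a total of $D$ has probability at most $\alpha^{-D}$. There are only $N^T$ schedules for $N$ sources, so for $\alpha>N$ the shortfall is eventually at most one unit per slot. The lower bound has enough slack to absorb this loss. No comparison policy, case distinction or integrality is needed.

The ingredients have precedents. Our one-slot probability estimate is standard for queue-based CSMA; see, for example, \cite[Appendix~A]{karaca}. Our union bound is a multi-slot version of the fact that a Gibbs distribution misses the maximum weight, on average, by at most the logarithm of the number of choices, as used in \cite{shah}. The sum that we telescope is the linear Lyapunov function of \cite{fresh}; see also \cite{arrivals}. The lower bound is that of \cite{kadota}, and we reprove it. Our contribution is to apply the estimate to whole schedules and charge the loss to the additive term of that bound.

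Section~\ref{sec:model} gives the model. Section~\ref{sec:ideal} describes the protocol and contains the entire proof. Section~\ref{sec:beyond} gives two supplements that the proof does not use: a constant threshold for $\alpha$, and a short proof of the drift comparison of \cite{fresh}.

\section{System Model}
\label{sec:model}

We use the model of \cite{fresh}. Time is slotted, and $N$ sources share one channel to a base station. A source delivers a fresh update in a slot exactly when it is the only one to transmit. The initial ages $A_i(1)$ are fixed positive integers, and
\begin{equation}
\label{eq:age}
A_i(t+1)=
\begin{cases}
1, & \text{if $i$ delivers in slot $t$},\\
A_i(t)+1, & \text{otherwise.}
\end{cases}
\end{equation}
The average age of source $i$ is
\begin{equation}
\label{eq:avg}
\bar A_i\triangleq\limsup_{T\to\infty}\frac1T\sum_{t=1}^{T}A_i(t).
\end{equation}
We say that a bound holds \emph{in expectation} if it holds with $\mathbb{E}[A_i(t)]$ in place of $A_i(t)$ in \eqref{eq:avg}.

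Source $i$ has a weight $w_i>0$. An optimal policy minimizes the long-run average of $\sum_i w_iA_i(t)$, and we denote its average ages by $\bar A_i^{opt}$. Throughout,
\[
S\triangleq\sum_{i=1}^N\sqrt{w_i},\qquad
W\triangleq\sum_{i=1}^N w_i,\qquad
w_{\min}\triangleq\min_i w_i.
\]

\section{Distributed Scheduling Analysis}
\label{sec:ideal}

We begin with the benchmark that even centralized policies cannot beat. It is the reliable-channel case of \cite[Theorem~6]{kadota}. We use the same decomposition into inter-delivery intervals as that paper, and finish by completing a square.

\begin{framed}
\begin{lemma}
\label{lem:lower}
For any positive weights, on every sample path of every policy and for every $T\geq1$,
\begin{equation}
\label{eq:lower}
2\sum_{t=1}^{T}\sum_{i=1}^{N}w_iA_i(t)\geq (S^2+W)T-NS^2.
\end{equation}
Hence $2\sum_i w_i\bar A_i\geq S^2+W$, both on every sample path and in expectation.
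\end{lemma}
\end{framed}
\begin{IEEEproof}
For each source $i$, split the slots $1,\dots,T$ into blocks by cutting after each delivery of $i$. A slot carries at most one delivery, so the sources have at most $T+N$ blocks in total. On a block of length $\ell$, the ages of $i$ sum to at least $1+\dots+\ell$. Since $(\sqrt{w_i}\,\ell-S)^2\geq0$, the block contributes at least
\[
w_i\ell+w_i\ell^2\;\geq\; \big(w_i+2S\sqrt{w_i}\big)\ell-S^2
\]
to the left side of \eqref{eq:lower}. The block lengths of each source sum to $T$, so the total is at least $(W+2S^2)T-(T+N)S^2$. This is \eqref{eq:lower}. The last claim follows on dividing by $T$, because a sum of upper limits is at least the upper limit of the sum.
\end{IEEEproof}

\subsection{Fresh-CSMA}

The protocol \cite[Algorithm~2]{fresh} has a parameter $\alpha>1$. At the start of slot $t$, each source $i$ independently draws an exponential timer of rate $\lambda_i=\alpha^{w_iA_i^2(t)}$. In the idealized setting, timers are continuous, and sensing and backoff take negligible time. The source $\pi(t)$ with the smallest timer therefore delivers in slot $t$. Given the past, this is source $j$ with probability
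\begin{equation}
\label{eq:race}
r_j(t)=\int_0^\infty\lambda_j e^{-z\sum_i\lambda_i}\,dz
=\frac{\alpha^{w_jA_j^2(t)}}{\sum_{i=1}^N\alpha^{w_iA_i^2(t)}}.
\end{equation}
We write $\bar A_i^{csma}$ for the resulting average ages.

\begin{framed}
\begin{theorem}
\label{thm:main}
Let $w_1,\dots,w_N\geq1$ be real and let $\alpha>N$. Under idealized Fresh-CSMA, almost surely and also in expectation, $\sqrt{w_i}\,\bar A_i^{csma}\leq S+1$ for every $i$, and
\begin{equation}
\label{eq:two}
\frac{\sum_{i=1}^N w_i\bar A_i^{csma}}{\sum_{i=1}^N w_i\bar A_i^{opt}}\leq2.
\end{equation}
\end{theorem}
\end{framed}
\begin{IEEEproof}
Put $x_i(t)\triangleq\sqrt{w_i}A_i(t)$ and $m(t)\triangleq\max_i x_i(t)$. Define the \emph{shortfall} of the first $T$ decisions as
\[
D_T\triangleq\sum_{t=1}^{T}\big(m(t)-x_{\pi(t)}(t)\big).
\]

\textbf{Step 1: The shortfall is small.} Keep only the largest term in the denominator of \eqref{eq:race}. Since $m(t)+x_j(t)\geq1$, we get
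\begin{equation}
\label{eq:slot}
r_j(t)\leq\alpha^{-(m^2(t)-x_j^2(t))}\leq\alpha^{-(m(t)-x_j(t))}.
\end{equation}
A schedule $(\pi(1),\dots,\pi(T))$ determines the ages up to slot $T$, and hence $D_T$. Its probability is $\prod_{t\leq T}r_{\pi(t)}(t)$, which is at most $\alpha^{-D_T}$ by \eqref{eq:slot}. There are $N^T$ schedules, so
\begin{equation}
\label{eq:union}
\mathbb{P}(D_T>T)\leq (N/\alpha)^T.
\end{equation}
This is summable in $T$. By the Borel--Cantelli lemma, almost surely $D_T\leq T$ for all large $T$.

\textbf{Step 2: The shortfall controls every age.} Let $L(t)\triangleq\sum_i x_i(t)$. By \eqref{eq:age},
\begin{equation}
\label{eq:balance}
x_{\pi(t)}(t)=S+L(t)-L(t+1).
\end{equation}
Summing over $t$ and using $L(T+1)\geq0$ gives, for every $i$,
\begin{equation}
\label{eq:upper}
\sqrt{w_i}\sum_{t=1}^{T}A_i(t)\leq\sum_{t=1}^{T}m(t)\leq ST+L(1)+D_T.
\end{equation}
By Step 1, $\sqrt{w_i}\,\bar A_i^{csma}\leq S+1$ almost surely. Ages grow by at most one per slot, so $D_T=O(T^2)$ uniformly over schedules. Thus \eqref{eq:union} also gives $\mathbb{E}[D_T]\leq T+o(1)$, and the same bound holds in expectation.

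Finally, multiply this bound by $\sqrt{w_i}$ and sum over $i$. Since $w_i\geq1$ implies $S\leq W$, Lemma~\ref{lem:lower} yields
\[
\sum_{i=1}^N w_i\bar A_i^{csma}\leq S^2+S\leq S^2+W\leq2\sum_{i=1}^N w_i\bar A_i^{opt},
\]
which is \eqref{eq:two}.
\end{IEEEproof}

Theorem~\ref{thm:main} contains \cite[Theorem~2]{fresh}, which asserts \eqref{eq:two} for positive integer weights and
\begin{equation}
\label{eq:old}
\alpha>\frac{(N-1)S}{\sqrt{w_{\min}}}.
\end{equation}
Indeed, $S\geq N\sqrt{w_{\min}}$, so for $N\geq2$ condition \eqref{eq:old} gives $\alpha>N(N-1)\geq N$. For $N=1$, the requirement $\alpha>N$ is part of the protocol. Note also that \eqref{eq:upper} treats each source on each sample path. It therefore bounds the individual upper limits in \eqref{eq:avg} directly, with no need for an ergodic theorem to pass from expected costs to time averages.

\section{Going Beyond the Original Threshold}
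\label{sec:beyond}

\subsection{A Constant Backoff Parameter}

The simulations in \cite{fresh} show good performance for values of $\alpha$ far below \eqref{eq:old}. The counting argument partly explains this. In \eqref{eq:slot} we used only $m(t)\geq1$, but from slot $N$ on some source always has age at least $N$.

\begin{framed}
\begin{theorem}
\label{thm:small}
Let the weights be any positive reals and let $\alpha>1$. Under idealized Fresh-CSMA, almost surely and also in expectation, every source satisfies
\begin{equation}
\label{eq:small}
\sqrt{w_i}\,\bar A_i^{csma}\leq S+\varepsilon,\qquad
\varepsilon\triangleq\frac{\log_\alpha N}{N\sqrt{w_{\min}}}.
\end{equation}
Consequently, \eqref{eq:two} holds in both senses if $\alpha\geq N^{1/(Nw_{\min})}$. When all weights are at least one, $\alpha\geq3^{1/3}$ is enough for every $N$.
\end{theorem}
\end{framed}
\begin{IEEEproof}
Let $t\geq N$. Some source does not deliver in any of the $N-1$ slots before $t$, so its age in slot $t$ is at least $N$. Hence $m(t)\geq\mu\triangleq N\sqrt{w_{\min}}$, and the first inequality in \eqref{eq:slot} gives
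\[
r_j(t)\leq\alpha^{-\mu(m(t)-x_j(t))}.
\]
The first $N-1$ slots contribute at most a constant $C$ to $D_T$, where $C$ depends only on $N$, the weights and the initial ages. Each schedule thus has probability at most $\alpha^{-\mu(D_T-C)}$. For any $c>\varepsilon$,
\[
\mathbb{P}(D_T>cT+C)\leq\big(N\alpha^{-\mu c}\big)^T,
\qquad N\alpha^{-\mu c}<1.
\]
As before, almost surely $D_T\leq cT+C$ for all large $T$, and $\mathbb{E}[D_T]\leq cT+C+o(1)$. Insert these bounds in \eqref{eq:upper}, which is valid for all positive weights, and let $c$ decrease to $\varepsilon$ along a sequence. This proves \eqref{eq:small}.

If $\alpha\geq N^{1/(Nw_{\min})}$, then $\varepsilon\leq\sqrt{w_{\min}}$. Therefore
\[
\sum_{i=1}^N w_i\bar A_i^{csma}\leq S^2+S\sqrt{w_{\min}}\leq S^2+W,
\]
and Lemma~\ref{lem:lower} gives \eqref{eq:two}. The last claim holds because $N^{1/N}\leq3^{1/3}$ for all positive integers $N$.
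\end{IEEEproof}

\subsection{The Drift Comparison}

The original proof also shows, along the way, that the expected long-run cost of Fresh-CSMA is at most $S^2$. This is the cost of the stationary randomized policy that serves source $j$ with probability $p_j\triangleq\sqrt{w_j}/S$. Measuring each choice by its distance from $m(t)$ recovers this intermediate result too, without the factor $N-1$ in \eqref{eq:old}.

\begin{framed}
\begin{lemma}
\label{lem:drift}
Let the weights be positive integers and let $\alpha\geq S/\sqrt{w_{\min}}$. In every state of idealized Fresh-CSMA,
\begin{equation}
\label{eq:drift}
\sum_{j=1}^N r_j(t)x_j(t)\geq\sum_{j=1}^N p_jx_j(t).
\end{equation}
\end{lemma}
\end{framed}
\begin{IEEEproof}
If $x_j(t)<m(t)$, then $m^2(t)-x_j^2(t)$ is a positive integer, and \eqref{eq:slot} gives $r_j(t)\leq1/\alpha\leq p_j$. So for every $j$, maximal or not,
\[
r_j(t)\big(m(t)-x_j(t)\big)\leq p_j\big(m(t)-x_j(t)\big).
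\]
Sum over $j$ and use $\sum_j r_j(t)=\sum_j p_j=1$.
\end{IEEEproof}

By \eqref{eq:balance}, inequality \eqref{eq:drift} says that the expected drift of $L$ is no larger under Fresh-CSMA than under the randomized policy. This is \cite[Lemma~2]{fresh}. The right side of \eqref{eq:drift} equals $S^{-1}\sum_j w_jA_j(t)$, so taking expectations and summing \eqref{eq:balance} over $t$ gives
\[
\frac1T\sum_{t=1}^T\sum_{j=1}^N w_j\mathbb{E}[A_j(t)]\leq S^2+\frac{S\,L(1)}{T}.
\]

\section{Conclusion}

We derived the factor-of-two guarantee for idealized Fresh-CSMA from a union bound, a telescoping sum and a completed square. For real weights of size at least one, the guarantee holds almost surely and in expectation whenever $\alpha\geq3^{1/3}$. We do not claim that this threshold or the factor two is sharp. Our results do not cover the near-realistic protocol of \cite{fresh}, in which timers are discrete and collisions occur. Extending the count to include collided slots and backoff time is a natural next question.

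\end{document}
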